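# Nested Risk Estimation in a Markov Cost Process: Nearly Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulated transitions are needed to estimate a nested (time-consistent) risk measure of a discounted Markov cost process on an arbitrary state space. For every law-invariant coherent risk measure $\rho$ and discount factor $\gamma$, we show that the exponent of $1/\epsilon$ is governed by the least $p\ge2$ with $\gamma\|\rho\|_p\le1$, where $\|\rho\|_p$ is the Lipschitz constant of $\rho$ on $L^p$. Call this number $p_*$ and put $\Lambda=p_*\log(1/\gamma)$. The minimax exponent lies between $p_*$ and $p_*(1+C\log(2+\Lambda)/\Lambda)$ for a universal $C$, and the order of this correction is optimal as $\Lambda\to\infty$. For iterated Conditional Value-at-Risk (CVaR), this determines the exponent asymptotically as the confidence level tends to one, uniformly in $\gamma$. We also prove that a law-invariant convex risk measure has polynomial nested sample complexity for every discount factor if and only if it has polynomial sample complexity on bounded i.i.d. data. Without convexity the equivalence fails, even for Wasserstein-Lipschitz risk measures.

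## 1 Introduction

Discounted reinforcement learning (RL) usually judges a policy by its expected cumulative cost. When rare and large costs matter, as in finance or safety-critical control, the expectation is replaced by a risk measure $\rho$. The standard example is CVaR at level $\alpha$ [15], which equals $\mathrm{ES}_{1-\alpha}$, where

$$\mathrm{ES}_u(X)=\frac1u\int_0^u q_X(t)\,dt=\min_{b\in\mathbb R}\Big\{b+\frac{\mathbb E(X-b)^+}{u}\Big\},\qquad 0<u\le1. \tag{1}$$

Here $q_X$ is the nonincreasing quantile function of $X$, so $\mathrm{ES}_u$ averages the worst $u$-fraction of outcomes.

A risk measure can enter a Markov cost process (MCP) in two ways. The *static* risk applies $\rho$ once, to the total discounted cost. The *nested* risk [14, 16] applies it at every step:

$$V(s)=f(s)+\gamma\,\rho\big(V(S')\big),\qquad S'\sim P(\cdot\mid s). \tag{2}$$

The nested form is time consistent and underlies risk-averse dynamic programming. For coherent $\rho$, it is also the value of a distributionally robust Markov chain.

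Thoppe, Prashanth and Bhat [19] showed that static CVaR, and static Lipschitz risk measures in general, can be estimated to accuracy $\epsilon$ from $\widetilde O(\epsilon^{-2})$ transitions on any state space. We ask for the corresponding state-space-free theory of (2). Independent trajectories no longer suffice, because each value is a nonsmooth functional of a distribution of unknown values, and the nesting is infinite.

**Table 1.** Transitions needed for accuracy $\epsilon$ on an arbitrary state space. An exponent $\kappa$ refers to growth like $\epsilon^{-\kappa}$.

| Bound type | Risk measure | Sample complexity | Reference |
|---|---|---|---|
| Upper | Static, Lipschitz | $\widetilde O(\epsilon^{-2})$ | [19] |
| Lower | Nested, coherent | exponent $\ge p_*$ | Theorem 3.1 |
| Lower | Nested CVaR | exponent $>2$ | Theorem 3.2 |
| Lower | Nested, Lipschitz, nonconvex example | $\exp(\Omega(\log^2(1/\epsilon)))$ | Theorem 3.4 |
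| Upper | Nested, coherent | exponent $\le p_*\big(1+C\frac{\log(2+\Lambda)}{\Lambda}\big)$ | Theorem 4.3 |
| Both | Nested, convex | polynomial iff the i.i.d. problem is | Theorem 4.6 |

We make four contributions.

1. **Upper bound.** One recursive estimator has polynomial sample complexity for every $\gamma<1$ and every convex risk measure that can be estimated at a polynomial rate from i.i.d. data.
2. **The exponent.** For coherent risk measures, our lower and upper exponents agree up to a universal factor when $\Lambda\ge1$, and their ratio tends to one as $\Lambda\to\infty$. For iterated CVaR the exponent is
$$(1+o(1))\max\Big\{2,\ \frac{\log(1/(1-\alpha))}{\log(1/\gamma)}\Big\}\qquad\text{as }\alpha\to1,\text{ uniformly in }\gamma .$$
3. **Separation from static risk.** The rate $\widetilde O(\epsilon^{-2})$ is unattainable for iterated CVaR, for all $\alpha,\gamma\in(0,1)$.
4. **The role of convexity.** The Lipschitz class of [19] contains risk measures whose nested versions need superpolynomially many transitions.

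We now compare these results with earlier work. Bounds for iterated CVaR [5] and recursive optimized certainty equivalents [13] grow with the number of states, and those of [21] depend on an approximation class. The classical state-space-free method is the sparse sampling of Kearns, Mansour and Ng [9]. Adapted to (2), it uses $\exp(O(\log^2(1/\epsilon)))$ transitions.

Multilevel Monte Carlo [7] gives polynomial rates for nested expectations of fixed depth [17, 18]. Its recursive form does so for certain iterated expectations [2] and for risk-neutral Bellman equations [1], which is the closest precedent for our upper bound. In these works the nonlinearity acts on a finite-dimensional conditional mean. We know of no earlier polynomial bound for infinite-horizon iterated CVaR on a general state space.

We borrow the recursive multilevel design from [1, 2]. Multilevel approximation of the objective in (1) appears in [10]. Our additions are a confidence band for the whole CVaR curve, in which each tail level uses its own resolution, and a clipping rule that keeps the overhead per step bounded as $\gamma\to1$. Our lower bounds draw on hidden-needle trees [9], moment matching as used for infinite-armed bandits [20], and composed code-based secret sharing [3, 12].

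Section 2 sets up the problem. Sections 3 and 4 state the lower and upper bounds, Section 5 proves them, and Section 6 describes what remains open.

## 2 Problem Formulation and Preliminaries

**Notations.** The symbols $c$ and $C$ denote positive universal constants that may change between lines. We fix $\gamma\in(0,1)$ and write $B=1/(1-\gamma)$. The variable $U$ is uniform on $(0,1)$, and $W_1$ is the 1-Wasserstein distance.

A *risk measure* is a functional $\rho$ of bounded random variables on an atomless space. We always require that it is law invariant and monotone, with $\rho(0)=0$ and $\rho(X+a)=\rho(X)+a$ for constants $a$. It is *coherent* if it is also convex and positively homogeneous.

Every convex risk measure has a Kusuoka representation
$$\rho(X)=\sup_\mu\Big\{\int\mathrm{ES}_u(X)\,\mu(du)-\beta(\mu)\Big\},$$
where $\mu$ ranges over probability measures on $(0,1]$ and $\beta(\mu)\in[0,\infty]$; see [6, Section 4.5] and [8, 11]. Our main proofs use only the consequence

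$$\mathrm{ES}_u(X)\le\mathrm{ES}_u(Y)\ \text{ for all }u\quad\Longrightarrow\quad\rho(X)\le\rho(Y). \tag{3}$$

**Definition 2.1.** A risk measure is *$(q,L)$-Lipschitz on $[0,R]$* if $|\rho(X)-\rho(Y)|\le L\|X-Y\|_q$ for all $X,Y$ with values in $[0,R]$.

The case $q=1$ is the Lipschitz condition of [19]. For coherent $\rho$, define

$$\|\rho\|_p=\sup\{\rho(X):X\ge0,\ \|X\|_p\le1\},\qquad p_*=\inf\{p\ge2:\gamma\|\rho\|_p\le1\},\qquad \Lambda=p_*\log\frac1\gamma,$$

with $\inf\emptyset=\infty$. Since $|\rho(X)-\rho(Y)|\le\rho(|X-Y|)$, a coherent $\rho$ is $(p,\|\rho\|_p)$-Lipschitz on every interval.

**Setup.** An MCP consists of a standard Borel state space, a kernel $P$, a measurable cost $f$ with values in $[0,1]$, and an initial state $s_0$. The right side of (2) is a monotone $\gamma$-contraction in the supremum norm. Hence (2) has a unique bounded solution, and $0\le V\le B$.

**Definition 2.2 (Risk estimation algorithm).** An algorithm knows $\rho$, $\gamma$, $s_0$ and $f(s_0)$. In each *query*, it resets the chain to a state $s$ that it has already seen, and observes a fresh $S'\sim P(\cdot\mid s)$ together with $f(S')$. It may be adaptive and randomized.

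**Definition 2.3 (Sample complexity).** $N(\epsilon)$ is the least $n$ such that some algorithm with at most $n$ queries estimates $V(s_0)$ within $\epsilon$, with probability at least $3/4$, on every MCP. We write $\underline\kappa$ and $\overline\kappa$ for the lower and upper limits of $\log N(\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$.

**Remark 2.4.** In [19], resets return to the initial distribution. That is too weak for nested risk. Take $\rho=\mathrm{ES}_{1/2}$, and let $s_0$ move to one of $M$ equally likely states. Each of these moves to an absorbing state of cost $1$ or $0$, and all other costs vanish. If all $M$ states reach cost $1$ with probability $1/4$, then $V(s_0)=\gamma^2B/2$. If a random half do so with probability $1/2$ and the rest never do, then $V(s_0)=\gamma^2B$. No fixed number of restarts distinguishes these cases as $M\to\infty$.

**Research goals.** Decide when $N(\epsilon)$ is polynomial in $1/\epsilon$, and determine its exponent in terms of $\rho$ and $\gamma$.

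## 3 Lower Bounds: Nested Risk Estimation

### 3.1 Coherent Risk Measures

**Theorem 3.1 (Minimax lower bound).** *Let $\rho$ be coherent. Then $N(\epsilon)\ge c(\gamma B/\epsilon)^2$ for $\epsilon\le\gamma B/3$. Moreover, for every $p\in[2,p_*)$ there is $R\ge1$ such that*
$$N(\epsilon)\ge\frac14\Big(\frac{B}{3R\epsilon}\Big)^p\qquad\text{for all }\epsilon<\frac B{3R}.$$
*In particular, $\underline\kappa\ge p_*$.*

*Proof.* See Section 5.1.

### 3.2 CVaR

The bound $p_*$ comes from rare events. The kink in (1) causes a further difficulty, because a signal can be hidden at many scales near the quantile.

**Theorem 3.2 (Lower bound for CVaR).** *Let $\alpha\in(0,1)$, $\tau=1-\alpha$ and $\rho=\mathrm{ES}_\tau$. For every integer $m\ge1$,*
$$\underline\kappa\ \ge\ 2+\frac{\log\big(c\,\alpha m\gamma^4/\tau^2\big)}{\log\big(2^{m+6}/(\alpha\gamma^2)\big)}.$$
*In particular, $\underline\kappa>2$.*

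*Proof.* See Section 5.2.

**Remark 3.3.** Take $\tau=\gamma^2$. Since $\|\mathrm{ES}_\tau\|_p=\tau^{-1/p}$, we have $p_*=2$ and $\Lambda=2\log(1/\gamma)$. The choice $m=\lceil\Lambda\rceil$ gives $\underline\kappa\ge p_*(1+c\log\Lambda/\Lambda)$ for large $\Lambda$. The correction in Theorem 4.3 below therefore has the best possible order.

### 3.3 Lipschitz Risk Measures without Convexity

**Theorem 3.4 (Superpolynomial lower bound).** *For every $\gamma$, there are a risk measure with $|\rho(X)-\rho(Y)|\le2\,\mathbb E|X-Y|$ and a constant $c_\gamma>0$ such that*
$$N(\epsilon)\ge\exp\big(c_\gamma\log^2(1/\epsilon)\big)\qquad\text{for all small }\epsilon.$$

*Proof.* See Section 5.3.

The static version of this risk measure needs only $\widetilde O(\epsilon^{-2})$ transitions, by [19, Section 4.2].

## 4 Upper Bounds for Nested Risk Estimation

### 4.1 Upper Bound: Convex Lipschitz Risk Measures

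Our estimator evaluates a few successors of a state accurately and many successors roughly, using cheaper versions of itself. From these evaluations it builds a lower confidence bound for the whole curve $u\mapsto\mathrm{ES}_u(V(S'))$. It then converts this curve into a distribution and applies $\rho$. Section 5.4 gives the construction.

**Theorem 4.1 (Polynomial upper bound).** *There is a universal constant $C_0\ge1$ with the following property. Let $\rho$ be convex and $(q,L)$-Lipschitz on $[0,2B]$, with $q\ge2$. If $p>q$ satisfies*

$$C_0\Big(\frac p{p-q}\Big)^{12}(\gamma L)^p\le1, \tag{4}$$

*then $N(\epsilon)\le2(B/\epsilon)^p$ for all $\epsilon<B$.*

*The same bound holds for the optimal value $V(s)=\min_a\{f(s,a)+\gamma\rho(V(S'))\}$, $S'\sim P(\cdot\mid s,a)$, of a decision process with $K$ actions, provided $C_0$ is replaced by $CK\log(2K)$.*

*Proof.* See Section 5.4.

**Remark 4.2.** The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$. Taking $\delta=\epsilon/B$ gives expected error at most $2\epsilon$. Conversely, Markov's inequality transfers the lower bounds of Section 3 to expected error. The exponents are thus the same in both senses.

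### 4.2 Upper Bound: Coherent Risk Measures

**Theorem 4.3 (The minimax exponent).** *For every coherent $\rho$ and every $\gamma\in(0,1)$ with $p_*<\infty$,*
$$p_*\ \le\ \underline\kappa\ \le\ \overline\kappa\ \le\ p:=p_*\Big(1+C\,\frac{\log(2+\Lambda)}{\Lambda}\Big).$$
*More precisely, $N(\epsilon)\le2(B/\epsilon)^p$ for all $\epsilon<B$. If $p_*=\infty$, then $N(\epsilon)$ grows faster than every polynomial.*

*Proof.* See Section 5.5.

**Remark 4.4.** The index $p_*$ is often explicit.

- For CVaR, $p_*=\max\{2,\log(1-\alpha)/\log\gamma\}$ and $\Lambda\ge\log(1/(1-\alpha))$. This gives the formula in the introduction.
- For a spectral risk measure with spectrum $\phi$, we have $\|\rho\|_p=\|\phi\|_{p/(p-1)}$.
- For the Wang transform with parameter $\lambda$, it follows that $p_*=\max\{2,\,1+\lambda^2/(2\log(1/\gamma))\}$.
- For the worst-case mean over a Kullback–Leibler ball, $\rho(1_A)$ has order $1/\log(1/\mathbb P(A))$ for rare $A$, so $p_*=\infty$.

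**Remark 4.5.** The quantity $\Lambda$ measures entropy per step. Write $\rho(X)=\sup_\xi\mathbb E[\xi X]$ over its dual densities. Then $p\log\|\rho\|_p$ is the largest Rényi divergence of order $p/(p-1)$ among them. If $p_*<\infty$, it decreases to $D=\sup_\xi\mathbb E[\xi\log\xi]$ as $p\to\infty$, and hence $\Lambda\to D$ as $\gamma\to1$. Every limit point of $(1-\gamma)\underline\kappa$ and $(1-\gamma)\overline\kappa$ therefore lies in $[D,\,D+C\log(2+D)]$. For large $D$, each level of nesting costs roughly the factor $e^D$ that importance sampling of the worst-case law would cost [4], although that law is unknown here.

### 4.3 A Characterization for Convex Risk Measures

**Theorem 4.6.** *For a convex risk measure $\rho$, the following are equivalent.*

1. *For every $R$, there are $A,a\ge1$ such that, for each $\epsilon\in(0,1)$, at most $A\epsilon^{-a}$ i.i.d. samples suffice to estimate $\rho$ of any law on $[0,R]$ within $\epsilon$, with probability at least $3/4$.*
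2. *For every $R$, there are finite $q\ge1$ and $L$ such that $\rho$ is $(q,L)$-Lipschitz on $[0,R]$.*
3. *For every $\gamma\in(0,1)$, we have $\overline\kappa<\infty$.*

*Proof.* See Section 5.6.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

We first show that the names of states can be hidden. A *blind* algorithm grows a tree. Each query picks an existing node and attaches a fresh successor, of which only the cost is shown. Its *transcript* consists of its random seed and everything it has seen. Let $\mathbb P_x$ be the law of the transcript when the root is in state $x$.

**Lemma 5.1.** *Consider a countable MCP whose transition probabilities are multiples of $1/d$ for some integer $d$. Suppose that $V(x)-V(y)>2\epsilon$ and $N(\epsilon)<\infty$. Then some blind algorithm with at most $N(\epsilon)$ queries has $\|\mathbb P_x-\mathbb P_y\|_{\rm TV}\ge1/4$.*

*Proof.* Let $n=N(\epsilon)$ and let $M$ be a multiple of $d$. Build an MCP on the finite words over $\{1,\dots,M\}$, in which a word moves to a uniformly chosen one-letter extension. Give the empty word the type $x$ or $y$. Give the children of a word of type $z$ types in the exact proportions $P(\cdot\mid z)$, in an independent uniformly random order. Each word has the cost of its type.

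In every realization, each word also has the value of its type. An optimal algorithm therefore distinguishes the two root types with advantage at least $1/2$.

Given the past, a query repeats a letter at its word with probability at most $n/M$. Otherwise the new type has a law within $n/M$ of $P(\cdot\mid z)$ in total variation. A blind algorithm that invents independent uniform letters thus simulates the run with total error at most $2n^2/M$. Take $M\ge16n^2$. ∎

**The quadratic bound.** Let $s_0$ have cost zero. Let it move to an absorbing state of cost $1$ with probability $w$, and to one of cost $0$ otherwise. Its value goes from $0$ at $w=0$ to $\gamma B$ at $w=1$.

Put $m=\lfloor\gamma B/(3\epsilon)\rfloor$ and $w_i=\sin^2(\pi i/2m)$ for $0\le i\le m$. Two consecutive $w_i$ give values at least $3\epsilon$ apart. Their Bernoulli laws have Hellinger affinity $\cos(\pi/2m)$, so their $n$-fold products are within $\pi\sqrt n/(2m)$ in total variation. This distance must be at least $1/2$, which gives $N(\epsilon)\ge m^2/\pi^2$.

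**The bound of order $p$.** Since $p<p_*$, some bounded $X\ge0$ has $\gamma\rho(X)>\|X\|_p$. Round its quantile function upward on a fine grid, and rescale. We may then assume that $X$ takes $d$ equally likely values, with $\mathbb EX^p=1$ and $\gamma\rho(X)\ge1$. Let $R=\max X\ge1$.

Consider states $w\in[0,R]$. A state $w<1$ has cost zero and moves to $wX$. A state $w\ge1$ is absorbing and has cost $w/R$. Applying the right side of (2) to $v(w)=Bw/R$ gives a function at least $v$. By monotone iteration, $V\ge v$.

Take $x=3R\epsilon/B<1$ and $y=0$. Then $V(x)-V(y)\ge3\epsilon$, and only countably many states are reachable from $x$ and $y$.

Fix the seed of a blind algorithm with $n$ queries. From $y$ it sees only zero costs, so it grows a fixed tree. From $x$ its transcript is the same unless some node of this tree has state at least $1$. Along each branch, $w^p$ is a nonnegative martingale, so each node has state at least $1$ with probability at most $x^p$. Thus $\|\mathbb P_x-\mathbb P_y\|_{\rm TV}\le nx^p$, and Lemma 5.1 gives the claim. ∎

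### 5.2 Proof of Theorem 3.2

All nonabsorbing states in this proof have cost zero. A pair of states $(x,y)$ has *gap* $\delta=V(x)-V(y)$. It has *rate* $r$ if
$$\mathrm{KL}(\mathbb P_y\|\mathbb P_x)\le r\,\mathbb E_yT$$
for every blind algorithm with a bounded number $T$ of queries. From one pair we construct another with a larger ratio $\delta^2/r$.

**Step 1: MCP construction.** Fix rationals $w\in[\tau/4,\tau/2]$ and $a\in[\alpha\tau/16,\alpha\tau/8]$. Put $h_\ell=2^{-\ell}$ for $1\le\ell\le m$. Given $(x,y)$ with gap $\delta>0$ and rate $r$, add the following states.

- For $h\in\{0,\pm h_1,\dots,\pm h_m\}$, the state $z_h$ moves to $x$ with probability $w(1+h)$, and to $y$ otherwise.
- The state $y'$ moves to each $z_{\pm h_\ell}$ with probability $a/m$, and to $z_0$ otherwise.
- The state $x'$ moves to each $z_{\pm h_\ell}$ with probability $(a/m)(1+h_m/h_\ell)$, and to $z_0$ otherwise.

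Since $w(1+h)\le\tau$, we have $V(z_h)=V(z_0)+\gamma\delta wh/\tau$. From either $x'$ or $y'$, the positive $h$ have total mass at most $2a\le\tau$, and the negative $h$ at most $2a\le\alpha$. The worst $\tau$-fraction thus contains all positive $h$ and no negative $h$. So $(x',y')$ has gap $\lambda\delta$, where

$$\lambda=\gamma^2wah_m/\tau^2\in[\alpha\gamma^22^{-m-6},\,1). \tag{5}$$

**Step 2: Independent subtrees.** Compare two roots whose children are i.i.d. from a base law and from an absolutely continuous alternative. Let $1+\xi_i$ be the likelihood ratio of the observations in the subtree of the $i$th child, with $\xi_i=0$ until that child is drawn. The algorithm's choices cancel from likelihood ratios, so the ratio of the full transcript is $\prod_i(1+\xi_i)$.

Every subproduct is also a likelihood ratio. Hence, under the base law, $\xi_i$ and $\xi_i\xi_j$ for $i\ne j$ are mean-zero martingales in the number of queries.

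An algorithm exploring one subtree can simulate all the others. Therefore a bound $\mathbb E\xi^2\le r''\,\mathbb ET$, valid for every algorithm exploring a single child, implies $\mathbb E\sum_i\xi_i^2\le r''\,\mathbb ET$ at the root.

**Step 3: The states $z_h$.** In this step, unmarked expectations are under $z_0$. For one child, the likelihood ratio of $z_h$ to $z_0$ is $1+h\xi$, where
$$\xi=\frac{w(d\mathbb P_x-d\mathbb P_y)}{w\,d\mathbb P_x+(1-w)\,d\mathbb P_y}\in[-1,1].$$
The standard inequality $\int(dP-dQ)^2/(dP+dQ)\le2\,\mathrm{KL}(Q\|P)$ gives $\mathbb E\xi^2\le2wr\,\mathbb E_yT\le4wr\,\mathbb ET$.

Now run any blind algorithm from $z_0$, and let $1+h\xi_i$ be this ratio for the $i$th child. Let $\omega$ be the maximum over time of $|\sum_i\xi_i|+(\sum_i\xi_i^2)^{1/2}$. Step 2 and Doob's inequality yield

$$\mathbb E\omega^2\le16\,\mathbb E\sum_i\xi_i^2\le64wr\,\mathbb ET. \tag{6}$$

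The likelihood ratio of the equal mixture of $z_h$ and $z_{-h}$ to $z_0$ is
$$M(h)=\tfrac12\prod_i(1+h\xi_i)+\tfrac12\prod_i(1-h\xi_i).$$
We claim that, for $0<h\le1/2$,

$$\mathbb E\,\frac{(M(h)-1)^2}{M(h)+1}\le C\,\mathbb E\min\{1,h^4\omega^4\}. \tag{7}$$

For complex $\zeta$ we have $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. Hence $|M(\zeta)|\le e^{3/2}$ when $|\zeta|\le1/\omega$. The polynomial $M-1$ vanishes to second order at zero, so the Schwarz lemma gives $|M(h)-1|\le6h^2\omega^2$ on the event $\{h\omega\le1\}$.

On the complementary event, bound the integrand in (7) by $M(h)+1$. Stop at the first time the quantity defining $\omega$ exceeds $1/h$. A query changes only one $\xi_i$, and by at most $2$, so $M(h)\le e^{1+2h}\le e^2$ at that time. By optional stopping, this event contributes at most $(e^2+1)\mathbb P(h\omega>1)$. This proves (7).

Write $M_\ell=M(h_\ell)$. Summing two geometric series gives $\sum_\ell\min\{h_\ell^{-2},h_\ell^2\omega^4\}\le3\omega^2$. By (6) and (7),

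$$\sum_{\ell=1}^m h_\ell^{-2}\,\mathbb E\,\frac{(M_\ell-1)^2}{M_\ell+1}\le Cwr\,\mathbb ET. \tag{8}$$

The constant does not depend on $m$.

**Step 4: The new rate.** Relative to $\mathbb P_{z_0}$, the transcript below one child of $y'$ has density
$$g=1-2a+\frac{2a}m\sum_\ell M_\ell\ \ge\ \frac{2a}m\sum_\ell(M_\ell+1).$$
For a child of $x'$ the density is $g(1+\xi')$, where
$$g\xi'=\frac{2ah_m}m\sum_\ell\frac{M_\ell-1}{h_\ell}.$$
By Cauchy–Schwarz and (8),
$$\mathbb E_{z_0}[g\xi'^2]\le\frac{2ah_m^2}{m}\,Cwr\,\mathbb E_{z_0}T\le\frac{Cawh_m^2r}{m}\,\mathbb E_{z_0}[gT],$$
where the last step uses $g\ge1/2$.

Every transition probability of $x'$ is at least half the corresponding one of $y'$, so $\xi'\ge-1/2$. On that range, $-\log(1+\xi')\le-\xi'+\xi'^2$. Step 2 now shows that $(x',y')$ has rate $Cawh_m^2r/m$. By (5), this is at most $\lambda^2r/G$, where $G=c\,\alpha m\gamma^4/\tau^2$.

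**Step 5: Iteration.** Start with states that move to an absorbing state of cost $1$ with probabilities $2w$ and $w$, and to one of cost $0$ otherwise. This pair has a positive gap $\delta_0$ and a finite rate $r_0$. After $n$ rounds, Lemma 5.1 and Pinsker's inequality give
$$N(\delta_0\lambda^n/3)\ge\frac1{8r_0}\Big(\frac G{\lambda^2}\Big)^n.$$
Since $N$ is monotone, $\underline\kappa\ge2+\log G/\log(1/\lambda)$. If $G>1$, the theorem follows from (5). Otherwise it follows from Theorem 3.1. ∎

### 5.3 Proof of Theorem 3.4

**Step 1: Two sets of words.** For every large even $m$, the Gilbert–Varshamov bound gives a binary linear code of length $m$, dimension $m/2$ and distance greater than $m/10$. Let $\mathcal C$ be its dual. Any set of at most $m/10$ coordinates of a uniform word in any coset of $\mathcal C$ consists of independent fair bits.

Balls of radius $m/10$ around $\mathcal C$ cover at most $2^{m/2+0.47m}<2^m$ words. Hence some coset is at distance at least $m/10$ from $\mathcal C$.

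Append to each word of $\mathcal C$, and of this coset, its complement. We obtain sets $\Sigma_0,\Sigma_1\subset\{0,1\}^{2m}$ with three properties:

- Every word has exactly $m$ ones.
- Words from different sets differ in at least a tenth of their positions.
- Uniform words from the two sets have the same law on any set of at most $m/10$ positions.

**Step 2: The risk measure.** Fix a large even $m_0\ge10$. For $h\ge0$, put $m_h=m_02^h$ and $\delta_h=(\gamma/20)^h/(2m_0+1)$. Let $\Sigma_0^h,\Sigma_1^h$ be the sets for $m_h$.

For a word $\sigma$ in either set, let $X_{h,\sigma}=\delta_h(I+\sigma_I)$, with $I$ uniform on $\{1,\dots,2m_h\}$. Its mean does not depend on $\sigma$. Write $X^\circ=X-\mathbb EX$, and define
$$\Phi(X)=\sup_{h\ge0,\ \sigma\in\Sigma_1^h}\Big(\frac{\delta_h}{10}-W_1(X^\circ,X^\circ_{h,\sigma})\Big)^+,\qquad\rho(X)=\mathbb EX+\tfrac12\Phi(X).$$
We have $|\Phi(X)-\Phi(Y)|\le2\,\mathbb E|X-Y|$. So $\rho$ is monotone, commutes with adding constants, and has the stated Lipschitz bound.

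The map $i\mapsto i+\sigma_i$ is nondecreasing. Therefore $W_1(X^\circ_{h,\sigma},X^\circ_{h,\sigma'})$ equals $\delta_h$ times the fraction of positions where $\sigma$ and $\sigma'$ differ.

Also, $\mathbb E|X^\circ_{h,\sigma}|$ lies in $[\delta_hm_h/4,\,\delta_hm_h]$, and $\delta_{h+1}m_{h+1}\le\delta_hm_h/10$. So each centered law at level $h$ is at distance at least $\delta_h/10$ from zero and from every centered law at a later level. It follows that $\rho(0)=0$ and

$$\rho(X_{h,\sigma})=\mathbb EX_{h,\sigma}+b\,\delta_h/20\qquad\text{for }\sigma\in\Sigma_b^h. \tag{9}$$

**Step 3: MCP construction.** Take a tree of height $H$ in which a node at height $h+1$ has $2m_h$ equally likely children. Each node carries a hidden bit. A node at height $h+1$ with bit $b$ gives its children the bits of an independent uniform word from $\Sigma^h_b$.

An $i$th child at height $h\ge1$ has cost $\delta_hi$. An $i$th child that is a leaf with bit $b$ has cost $\delta_0(i+b)$, and moves to an absorbing state of cost zero. The root has cost zero. All costs lie in $[0,1]$.

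By (9) and induction, an $i$th child at height $h$ with bit $b$ has value $\delta_h(i+b)$ plus a constant depending only on $h$. The root bit therefore changes the root value by $\delta_H$.

**Step 4: Indistinguishability.** Let $t_H=\prod_{h<H}(m_h/10)$. We claim that the bits of any set of fewer than $t_H$ leaves have a joint law that does not depend on the root bit. For $H=0$ the set is empty.

For $H\ge1$, call a child of the root *heavy* if its subtree contains at least $t_{H-1}$ of the chosen leaves. Fewer than $m_{H-1}/10$ children are heavy, so the joint law of their bits does not depend on the root bit. The subtrees are independent given the children's bits. By induction, the chosen leaves below each remaining child have a law that does not depend on that child's bit. This proves the claim.

Given the seed, the probability of a transcript depends on the bits only through the joint law of the leaves that it reveals. Hence fewer than $t_H$ queries give no information about the root bit, and
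$$N(\delta_H/3)\ge t_H\ge2^{H(H-1)/2}.$$
Since $\log(1/\delta_H)$ grows linearly in $H$, the theorem follows. ∎

### 5.4 Proof of Theorem 4.1

Put $\theta=1-q/p$, and $\epsilon_j=B2^{-j/p}$ for $j\in\mathbb Z$. A *level-$j$ estimator* makes at most $2^j$ queries from any state $s$, and returns a number in $[V(s)-\epsilon_j,V(s)]$ with probability at least $3/4$. We construct these by induction, using the following lemma.

**Lemma 5.2 (Confidence band for the CVaR curve).** *Let $k\in\mathbb Z$, and suppose that level-$j$ estimators exist for $1\le j<k$. Fix a state $s$ and let $Y=V(S')$. With at most $2^k$ queries, one can construct the law of a variable $\widehat Y\in[0,B]$ such that, with probability at least $3/4$,*
$$\mathrm{ES}_u(Y)-\Delta(u)\le\mathrm{ES}_u(\widehat Y)\le\mathrm{ES}_u(Y)\qquad\text{for all }u\in(0,1],$$
*where $\Delta(u)=\epsilon_k\big(C\theta^{-7}u^{-1}\log^4(e/u)\big)^{1/p}$.*

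*Proof.* Throughout, $1\le j<k$ and $i=k-j$.

**Step 1: Clipped estimates.** Given a successor $S'$, let $Z_j$ be a median of $16i$ independent runs of the level-$j$ estimator at $S'$. By Hoeffding's inequality, $Z_j\in[Y-\epsilon_j,Y]$ except with probability $e^{-2i}$. Put $d_j=\epsilon_{j-1}-\epsilon_j\le\epsilon_j/p$, and define
$$X_0=0,\qquad X_j=\max\big\{X_{j-1},\ \min\{Z_j,\ X_{j-1}+d_j\}\big\}.$$
If $Z_1,\dots,Z_j$ lie in their intervals, induction gives

$$Y-\epsilon_j\le X_j\le Y,\qquad0\le X_j-X_{j-1}\le d_j. \tag{10}$$

For each $j$, generate $m_j=\lfloor2^i/(200i^3)\rfloor$ independent copies of $(X_{j-1},X_j)$, each from a fresh successor. One copy costs at most
$$1+\sum_{t\ge0}16(i+t)2^{j-t}\le65\,i\,2^j$$
queries. The total is at most $2^k\cdot\frac{65}{200}\sum_ii^{-2}\le2^k$.

At most $2^i/100$ medians of level $j$ are computed. So all medians lie in their intervals except with probability $\frac1{100}\sum_i(2e^{-2})^i<0.01$.

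We analyse an ideal run in which every median is projected onto its interval. It agrees with the real run with probability at least $0.99$. In the ideal run, (10) always holds and the copies at each level are i.i.d.

**Step 2: A relative deviation bound.** For $b\in[0,B]$, let
$$F_j(b)=\mathbb E\big[(X_j-b)^+-(X_{j-1}-b)^+\big].$$
When $m_j\ge1$, let $\widehat F_j(b)$ be the corresponding sample mean. The integrand lies in $[0,d_j]$, and is continuous and nonincreasing in $b$. Its variance is at most $d_jF_j(b)$.

Choose at most $m_j+1$ grid points, including $0$ and $B$, such that $F_j$ changes by at most $d_j/m_j$ between neighbours. At each grid point, Bernstein's inequality gives
$$|\widehat F_j-F_j|\le\sqrt{\frac{8i\,d_jF_j}{m_j}}+\frac{8i\,d_j}{3m_j}$$
except with probability $2e^{-4i}$. These probabilities sum to less than $0.01$ over all points and levels.

For any $\lambda\in(0,1]$, the square root is at most $\lambda F_j+2id_j/(\lambda m_j)$. Monotonicity extends the resulting bound to all $b$ at an extra cost of $2d_j/m_j$. Also $1/m_j\le400i^32^{-i}$. Hence, outside the exceptional event,

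$$|\widehat F_j(b)-F_j(b)|\le\lambda F_j(b)+\frac{v_id_j}\lambda,\qquad v_i:=2800\,i^42^{-i}, \tag{11}$$

simultaneously for all $b\in[0,B]$, all $\lambda\in(0,1]$ and all $j$ with $m_j\ge1$. Note that $v_i\le1$ implies $m_j\ge1$.

**Step 3: A resolution for each tail level.** For $u\in(0,1]$, let $I=I(u)$ be the least positive integer with

$$\sum_{i\ge I}\sqrt{v_i/u}\ 2^{(i-I)/p}\le1. \tag{12}$$

Since $q\ge2$, we have $1/2-1/p\ge\theta/2$. The left side of (12) is therefore at most $C\theta^{-3}I^2(2^Iu)^{-1/2}$. It follows that

$$2^{I(u)}\le C\theta^{-6}u^{-1}\log^4\!\big(e/(\theta u)\big)\le C\theta^{-7}u^{-1}\log^4(e/u). \tag{13}$$

Put $J=k-I$, and suppose first that $J\ge1$. Define
$$\Psi(b)=ub+\mathbb E(X_J-b)^+,\qquad\widehat\Psi(b)=ub+\sum_{j=1}^J\widehat F_j(b).$$
On $[0,B]$, telescoping gives $\Psi(b)=ub+\sum_{j\le J}F_j(b)$. By (1), the minimum of $\Psi$ over $\mathbb R$ is $\Psi_*=u\,\mathrm{ES}_u(X_J)$, and it is attained in $[0,B]$.

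The main observation is that $F_j(b)$ can be large only where $b$ is far from optimal. Indeed, by (10),
$$F_j(b)\le\mathbb E\min\{d_j,(X_J-b)^+\}=\Psi(b)-\Psi(b+d_j)+ud_j\le\Psi(b)-\Psi_*+ud_j.$$

Apply (11) with $\lambda_j=\sqrt{v_i/u}$. By (12), $\sum_{j\le J}\lambda_j\le1$ and $\sum_{j\le J}\lambda_jd_j\le\epsilon_J/p$. Since $v_id_j/\lambda_j=u\lambda_jd_j$, summation gives
$$|\widehat\Psi(b)-\Psi(b)|\le\Psi(b)-\Psi_*+2u\epsilon_J/p.$$
Using this at every $b$ for the lower bound, and at a minimizer of $\Psi$ for the upper bound, we get
$$\Big|\min_{[0,B]}\widehat\Psi-\Psi_*\Big|\le2u\epsilon_J/p.$$

Set $G(u)=\min_{[0,B]}\widehat\Psi-2u\epsilon_J/p$. If $J\le0$, set $G(u)=0$, and note that then $\epsilon_J\ge B$. In both cases,

$$u\big(\mathrm{ES}_u(Y)-(1+4/p)\epsilon_J\big)\le G(u)\le u\,\mathrm{ES}_u(Y), \tag{14}$$

where we used (10) when $J\ge1$. By (13) and $(1+4/p)^p\le e^4$, we have $(1+4/p)\epsilon_J\le\Delta(u)$.

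**Step 4: From the curve to a law.** Clip $G(u)$ to $[0,Bu]$, and put $G(0)=0$. Let $\overline G$ be the least concave nondecreasing majorant of the result on $[0,1]$. The function $u\mapsto u\,\mathrm{ES}_u(Y)$ is concave, nondecreasing and lies between $0$ and $Bu$. So (14) remains true for $\overline G$.

In any run, $\overline G(0)=0$ and the slopes of $\overline G$ are nonincreasing and lie in $[0,B]$. Thus $\widehat Y=\overline G'(U)$ satisfies $u\,\mathrm{ES}_u(\widehat Y)=\overline G(u)$. ∎

**The induction step.** We return $f(s)+\gamma\rho(\widehat Y)$, and work on the event of the lemma. By (3), $\rho(\widehat Y)\le\rho(Y)$.

Let $D=\min\{B,\Delta(U)\}$. Both $\widehat Y$ and $D$ are nonincreasing functions of $U$. Hence
$$\mathrm{ES}_u(\widehat Y+D)\ge\mathrm{ES}_u(\widehat Y)+\min\{B,\Delta(u)\}\ge\mathrm{ES}_u(Y).$$
By (3) and the Lipschitz condition, $\rho(Y)\le\rho(\widehat Y)+L\|\Delta(U)\|_q$. Substituting $u=e^{-x}$ gives
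$$\|\Delta(U)\|_q^p=C\theta^{-7}\epsilon_k^p\Big(\int_0^\infty e^{-\theta x}(1+x)^{4(1-\theta)}dx\Big)^{1/(1-\theta)}.$$

For $\theta\le1/2$, the last factor is at most $(C\theta^{-5})^{1/(1-\theta)}\le C\theta^{-5}$, since $\theta^{-\theta}$ is bounded. That factor is the $L^{1-\theta}$ mean of a fixed function, so for $\theta>1/2$ it is at most its value at $\theta=1/2$. Therefore, for a universal $C_0$,

$$0\le\gamma\rho(Y)-\gamma\rho(\widehat Y)\le\gamma L\,(C_0\theta^{-12})^{1/p}\epsilon_k. \tag{15}$$

By (4), this is at most $\epsilon_k$, and we have a level-$k$ estimator. The case $k=1$ needs no earlier estimator. Taking $k=\lceil p\log_2(B/\epsilon)\rceil$ proves the first assertion.

**Decision processes.** Let $r=\lceil8\log(4K)\rceil$ and $k'=k-\lceil\log_2(Kr)\rceil$. For each action, run the construction $r$ times with $k'$ in place of $k$, and take a median. This uses at most $2^k$ queries. With probability at least $3/4$, all $K$ medians satisfy (15) with $\epsilon_{k'}$, where $\epsilon_{k'}^p\le2Kr\,\epsilon_k^p$. Under the strengthened condition, their minimum is a level-$k$ estimate. ∎

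### 5.5 Proof of Theorem 4.3

The lower bound and the case $p_*=\infty$ follow from Theorem 3.1.

Let $X\ge0$, $a\ge1$ and $\mu=\rho(X)$. Applying $\rho$ to $X^a\ge\mu^a+a\mu^{a-1}(X-\mu)$ gives $\rho(X^a)\ge\rho(X)^a$. With $a=q/r$, this yields $\|\rho\|_q^q\le\|\rho\|_r^r$ for $q\ge r$. By the definition of $p_*$, we obtain $\|\rho\|_q^q\le e^\Lambda$ for every $q>p_*$.

Put $C_1=12+\log_2C_0$ and $t=C_1\log(2+\Lambda)/\Lambda$, so that $1/t\le\Lambda$. Take $q=(1+t)p_*$, $p=(1+2t)p_*$ and $L=\|\rho\|_q$. Then
$$(\gamma L)^p\le(\gamma L)^q\le e^{-t\Lambda}=(2+\Lambda)^{-C_1},\qquad\frac p{p-q}=2+\frac1t\le2+\Lambda.$$
Condition (4) holds, and Theorem 4.1 gives the result. ∎

### 5.6 Proof of Theorem 4.6

**Statement 1 implies statement 2.** Apply statement 1 on $[0,2R]$. Suppose $X,Y$ take values there and $\mathbb P(X\ne Y)\le w$. The laws of $n$ samples from each are within $nw$ in total variation. Hence $Aw\epsilon^{-a}<1/2$ forces $|\rho(X)-\rho(Y)|\le2\epsilon$. Together with the trivial bound $2R$, this gives a constant $A'$ such that
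$$|\rho(X)-\rho(Y)|\le A'\,\mathbb P(X\ne Y)^{1/a}.$$

Now let $X,Y$ take values in $[0,R]$, and put $D=(Y-X)^+$. For every $n$,
$$Y\le\frac1n\sum_{i=0}^{n-1}\big(X+R\,1\{D>iR/n\}\big).$$
Use monotonicity and convexity, let $n\to\infty$, and apply Markov's inequality:
$$\rho(Y)-\rho(X)\le\frac{A'}R\int_0^R\mathbb P(D>t)^{1/a}dt\le\frac{A'}R\int_0^\infty\min\Big\{1,\frac{\|D\|_{2a}^2}{t^2}\Big\}dt=\frac{2A'}R\|D\|_{2a}.$$
By symmetry, $\rho$ is $(2a,2A'/R)$-Lipschitz on $[0,R]$.

**Statement 2 implies statement 3.** Let $\rho$ be $(q,L)$-Lipschitz on $[0,2B]$. Fix $t\in(1,1/\gamma)$ and $r\ge\max\{q,2\}$. For $X,Y$ with values in $[0,2B]$, put $\delta=\|Y-X\|_r$. Let $Z$ be $X$ plus the difference $Y-X$ clipped to $[-t\delta,t\delta]$.

The variable $Z$ lies between $X$ and $Y$, and $|\rho(Z)-\rho(X)|\le t\delta$. Moreover,
$$\mathbb E|Y-Z|^q\le\mathbb E\big[|Y-X|^q;\ |Y-X|>t\delta\big]\le\delta^qt^{q-r}.$$
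So $\rho$ is $(r,L_r)$-Lipschitz with $L_r=t+Lt^{1-r/q}$. For large $r$ we have $\gamma L_r<1$. Condition (4), with $(r,L_r)$ in place of $(q,L)$, then holds for all large $p$.

**Statement 3 implies statement 1.** Choose $\gamma$ with $B\ge R$. Let $s_0$ have cost zero and move to an absorbing state $X\in[0,R]$ of cost $X/B$. Then $V(s_0)=\gamma\rho(X)$, and each query needs at most one sample of $X$. ∎

## 6 Conclusions

We characterized the convex risk measures whose nested versions have polynomial, state-space-free sample complexity. For coherent risk measures, we located the exponent at $p_*$ up to a relative correction of order $\log(2+\Lambda)/\Lambda$, which cannot be improved in general for large $\Lambda$.

Three questions remain. We have not determined the exact exponent for a fixed $\rho$ and $\gamma$, and our bounds are far apart when $\Lambda$ is small. In particular, we do not know whether $(1-\gamma)\overline\kappa$ converges to the entropy $D$ of Remark 4.5. For decision processes, we have no matching lower bound in the number of actions. Finally, our constants are large, so a practical version of the estimator would need a finer analysis.
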